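\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bdet}{\beta_{\det}}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}

\title{\bf Two Invalid Negative Controls and a Bounded Continuous Confounder in Test-Negative Design Studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Double negative control methods correct test-negative studies of vaccine effectiveness for unmeasured confounding and selection. They require that the negative control exposure not affect infection, that vaccination not affect the negative control outcome, and that a bridge function exist. We show that, for a bounded scalar confounder, these three requirements can be replaced by additivity and shape restrictions. We assume that the two controls are conditionally independent, are ordered with respect to the confounder, and enter the log odds of vaccination and infection additively, with effects of any size. In the usual cross-product ratio, we replace each of the four counts by the determinant of the corresponding table of one control against the other. Suppose that the controls have $m$ levels, that one follows an exponential family, grouped exponential family or ordinal logit model, and that the confounder's effects are Lipschitz. Then the resulting log odds ratio is within $O(1/m)$ of a convex average of stratum-specific causal log odds ratios. The bound does not depend on the distribution of the confounder or on the strength of the controls, and no method can improve its order. With infinitely many levels, a constant effect is exactly identified. We also give estimators, confidence intervals, and an extension to several confounders with polynomial proxies.
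\end{abstract}

\section{Introduction}

\subsection{Hidden bias in test-negative design studies}

A test-negative design (TND) study enrolls patients who seek care with symptoms and compares vaccination between those who test positive and those who test negative \citep{jackson2013}. Restricting to care seekers reduces confounding by healthcare seeking behavior, but this behavior is a matter of degree. What remains of it can affect vaccination, infection and entry into the sample \citep{sullivan2016}.

\citet{li2022a} addressed this problem with a negative control exposure (NCE) $Z$ and a negative control outcome (NCO) $W$, both proxies of an unmeasured confounder $U$. Their method identifies vaccine effectiveness (VE) under two exclusion restrictions: $Z$ has no effect on infection $Y$, and vaccination $A$ has no effect on $W$. The controls they suggest show how demanding this is. One is last season's vaccination, which may leave some protection. Another is a different respiratory infection, whose risk may change if vaccination changes behavior. In addition, their application uses binary controls, whereas healthcare seeking is plausibly continuous. The bridge function on which the method rests then need not exist.

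We ask what can be learned when these conditions fail together, so that the confounder is continuous, the controls are coarse, and neither control is valid.

\subsection{Negative control methods with invalid proxies}

Identification from two valid proxies goes back to \citet{kuroki2014} and \citet{miao2018}. \citet{cui2024} developed the semiparametric theory, and \citet{li2022b} obtained doubly robust estimators under outcome-dependent sampling. \citet{cobzaru2022} computed the bias caused by violations in linear models.

Recent methods allow some of the proxies to be invalid. \citet{yu2025} require a valid outcome proxy and at least one valid treatment proxy. \citet{rakshit2025} use linear models, and their estimators require a valid majority. \citet{ghassami2023} allow two conditionally independent proxies that are both invalid, and obtain bounds. \citet{stanghellini2013} characterize local identification of graphical models with direct links among the indicators of one binary hidden variable. \citet{bodik2026} use extreme observations in place of completeness.

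Our approach needs no valid proxy, no finite set of latent classes and no extreme observations. Let $P_{ay}$ be the $m\times m$ table of $Z$ against $W$ among study subjects with $A=a$ and $Y=y$. We study the \emph{determinant odds ratio}
\begin{equation}\label{eq:dor}
\exp(\bdet)=\left|\frac{\det P_{11}\,\det P_{00}}{\det P_{10}\,\det P_{01}}\right|^{1/m}.
\end{equation}
We work in an additive logistic model with conditionally independent, ordered proxies of a bounded scalar confounder.

Our main result (Theorems~\ref{thm:main} and~\ref{thm:standard}) is that the confounding bias of $\bdet$ is $O(1/m)$ if the confounder's effects are Lipschitz and one proxy satisfies a shape condition. All one-parameter exponential families, their groupings, and the usual ordinal logit models satisfy this condition with absolute constants. The bias bound therefore holds however invalid and however weak the proxies are, although weak proxies do increase the variance. With infinitely many levels, a constant effect is point identified (Corollary~\ref{cor:ident}). With $m$ levels, no method has a smaller order of worst-case bias (Theorem~\ref{thm:lower}). To our knowledge, no earlier result gives such a guarantee for a continuous confounder when both exclusion restrictions fail.

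Several ingredients come from other fields. Log determinants are used to cancel unknown transition matrices in phylogenetics \citep{steel1994}. The determinants in \eqref{eq:dor} are partition functions of biorthogonal ensembles \citep{borodin1998}, whose fluctuations are usually studied through recurrence coefficients \citep{breuer2017}. We need a bound that holds for every distribution of $U$ and an essentially unspecified second proxy. We derive one from the correlation inequalities of \citet{holley1974} and \citet{karlin1980}.

\subsection{Outline}

Section~\ref{sec:model} states the model, and Section~\ref{sec:det} explains why determinants remove the direct effects. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:lower} their optimality. Section~\ref{sec:est} covers estimation, and Section~\ref{sec:multi} allows several confounders. Section~\ref{sec:num} gives an exactly solvable example, and Section~\ref{sec:disc} discusses limitations. Longer proofs are in the Appendix.

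\section{Method}

\subsection{Preliminary: a model without exclusion restrictions}\label{sec:model}

Let $S=1$ indicate selection into the study, and let $Y(a)$ be the infection status under vaccination status $a\in\{0,1\}$. We observe $(A,Y,Z,W)$ given $S=1$. All statements hold within a stratum of measured covariates, which we suppress.

\begin{assumption}[Latent exchangeability]\label{a:causal}
Consistency and positivity hold, as does one of the following.
\begin{enumerate}[(a)]
\item $Z$ and $W$ precede vaccination, and $Y(a)\indep A\mid C$ with $C=(U,Z,W)$.
\item $Z$ precedes vaccination, $W$ may be affected by it, $Y(a)\indep A\mid C$ with $C=(U,Z)$, and $W\indep Y\mid A,Z,U$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Selection]\label{a:sel}
The ratio
\[
P(S=1\mid A=a,Y=1,Z,W,U)\,/\,P(S=1\mid A=a,Y=0,Z,W,U)
\]
is positive and finite, and does not depend on $a$.
\end{assumption}

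This is Assumption 2$'$ of \citet{li2022a}, with the proxies also allowed to affect selection.

\begin{assumption}[Additive direct effects]\label{a:add}
We have $Z\indep W\mid U,A=0,Y=0,S=1$, and
\begin{align*}
\logit P(A=1\mid Y=0,Z,W,U,S=1)&=f(U)+\alpha_1(Z)+\alpha_2(W),\\
\logit P(Y=1\mid A,Z,W,U,S=1)&=\beta(U)A+g(U)+\gamma_1(Z)+\gamma_2(W).
\end{align*}
All seven functions are unknown, and $\beta$ is bounded.
\end{assumption}

The functions $f$ and $g$ describe the confounding, including any that selection induces. A valid NCE would have constant $\gamma_1$, and a valid NCO would have constant $\alpha_2$. We impose neither restriction. The model is symmetric in $Z$ and $W$, so the analyst need not decide which proxy is the exposure.

By Assumption~\ref{a:sel}, the odds ratio between $A$ and $Y$ given $(Z,W,U)$ is the same in the sample and in the population. Assumption~\ref{a:causal} then gives
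\begin{equation}\label{eq:causal}
\exp\{\beta(U)\}=\frac{P(Y(1)=1\mid C)\,/\,P(Y(1)=0\mid C)}{P(Y(0)=1\mid C)\,/\,P(Y(0)=0\mid C)}.
\end{equation}
A constant $\beta(U)=\beta_0$ is the odds ratio parameter of \citet{li2022a,li2022b}.

The usual risk ratio reading also applies \citep{schnitzer2022,li2022b}. Let $Y=0$ denote a control illness, and give people with no qualifying illness a third value of $Y$ that is never sampled. If vaccination does not affect the risk of the control illness, then \eqref{eq:causal} is a risk ratio. When it is constant, $1-\exp(\beta_0)$ is the population VE at any prevalence. Assumptions~\ref{a:causal} and~\ref{a:sel} are used only for these interpretations.

\subsection{Tackling invalid negative controls with determinants}\label{sec:det}

Suppose that $Z$ and $W$ have $m$ levels each, and let
\[
P_{ay}(z,w)=P(A=a,Y=y,Z=z,W=w\mid S=1).
\]
Let $K(z,u)$ and $L(w,u)$ be the probabilities of $Z=z$ and of $W=w$ given $U=u$ among unvaccinated test-negative subjects. Let $\mu(du)=P(A=0,Y=0,U\in du\mid S=1)$. For a function $h$, define the matrix
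\[
M(h)(z,w)=\int K(z,u)L(w,u)e^{h(u)}\mu(du).
\]
Multiplying the law at $A=Y=0$ by the two odds in Assumption~\ref{a:add} gives
\begin{equation}\label{eq:rep}
P_{ay}=\diag\big(e^{a\alpha_1+y\gamma_1}\big)\;M(af+yg+ay\beta)\;\diag\big(e^{a\alpha_2+y\gamma_2}\big).
\end{equation}
The log determinants of the outer factors are additive in $a$ and $y$, so they cancel from \eqref{eq:dor}. With $\psi(h)=\log|\det M(h)|$, we obtain
\begin{equation}\label{eq:psi}
m\,\bdet=\psi(f+g+\beta)-\psi(f)-\psi(g)+\psi(0).
\end{equation}
The direct effects have disappeared. It remains to deal with $f$ and $g$, which is easy when $U$ is categorical.

\begin{proposition}\label{prop:finite}
Under Assumption~\ref{a:add}, if $U$ takes $m$ values and the four tables are nonsingular, then $\bdet=m^{-1}\sum_u\beta(u)$.
\end{proposition}

\begin{proof}
Here $M(h)=K\diag(e^h\mu)L^T$ is a product of square matrices. Hence $\psi(h)=\psi(0)+\sum_uh(u)$, and the result follows from \eqref{eq:psi}.
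\end{proof}

When $U$ is continuous, $\psi$ is not linear, and no $m$-level proxy is complete for $U$. We show next that $\psi$ is nevertheless close to linear.

\subsection{Tackling a continuous confounder with ordered proxies}\label{sec:main}

For a totally ordered set $I$, let $\C_m(I)$ be the set of strictly increasing $m$-tuples from $I$. Write $\C_m=\C_m([0,1])$. For $\mathbf u\in\C_m$, let
\[
F(\mathbf u)=\big|\det[K(z,u_j)]_{z,j}\big|,\qquad G(\mathbf u)=\big|\det[L(w,u_j)]_{w,j}\big|.
\]

\begin{assumption}[Ordered proxies]\label{a:ord}
$U$ takes values in $[0,1]$. The functions $f$, $g$, $K(z,\cdot)$ and $L(w,\cdot)$ are continuous on $[0,1]$, and $F$ and $G$ are positive on $\C_m$.
\end{assumption}

Thus any $m$ distinct values of $U$ give linearly independent distributions of each proxy. Completeness would require this of all values of $U$ at once. For a binary proxy, the condition says that its mean is strictly monotone in $U$. It holds for every continuous, strictly totally positive kernel \citep{karlin1968}. The distribution of $U$ is unrestricted.

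We need a quantitative version of this ordering for one of the two proxies. For tuples, $\mathbf x<\mathbf v$ means that every entry of $\mathbf x$ is below every entry of $\mathbf v$. Monotonicity in a tuple is coordinatewise.

\begin{definition}\label{def:res}
Let $k\geq1$ be an integer and let $\kappa>0$. The kernel $K$ is \emph{$(k,\kappa)$-resolving} if, for all $\mathbf x,\mathbf x'\in\C_k$, the function
\[
\mathbf v\mapsto \frac{F(\mathbf x,\mathbf v)}{F(\mathbf v,\mathbf x')}\exp\Big(-\kappa\sum_jv_j\Big)
\]
is nondecreasing on $\{\mathbf v\in\C_{m-k}:\mathbf x<\mathbf v<\mathbf x'\}$. The condition is vacuous if $k\geq m$. For $L$, replace $F$ by $G$.
\end{definition}

Assumption~\ref{a:ord} already makes the ratio of determinants nondecreasing (Lemma~\ref{lem:det}). Definition~\ref{def:res} rules out flat stretches in this ratio. For example, a binary proxy with smooth increasing mean $p(u)$ is $(1,\kappa)$-resolving with $\kappa=4\min p'/\{p(1)-p(0)\}$, provided $\min p'>0$. This number depends on the shape of $p$ and not on its amplitude.

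Let $V(g)$ denote the total variation of $g$ on $[0,1]$.

\begin{theorem}[Bias of the determinant odds ratio]\label{thm:main}
Under Assumptions~\ref{a:add} and~\ref{a:ord}, the four tables are nonsingular if and only if $\mu$ has at least $m$ support points. In that case there is a probability measure $\nu\ll\mu$ such that
\[
b=\bdet-\int\beta(u)\,\nu(du)
\]
has the following properties.
\begin{enumerate}[(a)]
\item If $f$ and $g$ are monotone in the same direction, then $b\geq0$. If they are monotone in opposite directions, then $b\leq0$.
\item If $K$ or $L$ is $(k,\kappa)$-resolving, $f$ is $\Lambda_f$-Lipschitz and $V(g)<\infty$, then
\begin{equation}\label{eq:bound}
|b|\leq\frac{k\,\lceil\Lambda_f/\kappa\rceil\,V(g)}{m}.
\end{equation}
The same holds with $f$ and $g$ interchanged.
\end{enumerate}
In particular, if $\beta(u)=\beta_0$ is constant, these statements apply to $b=\bdet-\beta_0$.
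\end{theorem}

The proof is in Appendix~\ref{app:main}, and its idea is as follows. Each determinant is an integral over sets of $m$ values of $U$, with a weight that vanishes when two values coincide. Confounding tilts this weight. A tilt would move a fixed fraction of $m$ independent values across a given threshold. We show that, under the determinant weight, a tilt of slope at most $\kappa$ moves at most $k$ values across any threshold in expectation. The four groups are therefore compared at nearly the same values of the unobserved confounder.

The bound \eqref{eq:bound} is useful if $k$ and $\kappa$ do not deteriorate as $m$ grows or the proxy weakens. For the standard measurement models, they do not deteriorate at all.

\begin{theorem}[Standard proxies are resolving]\label{thm:standard}
For every $m\geq2$, each of the following kernels is continuous in $u$ and has $F>0$ on $\C_m$.
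\begin{enumerate}[(a)]
\item An exponential family $K(z,u)\propto c(z)\exp(t_zu)$, with any $c(z)>0$ and any distinct scores $t_z$, is $(1,4)$-resolving.
\item A cumulative, continuation-ratio or adjacent-category logit model, with positive category probabilities and any common nonzero slope in $u$, is $(1,4)$-resolving.
\item Let $T$ given $U=u$ have law proportional to $e^{tu}\xi(dt)$, for any baseline distribution $\xi$ with $\int e^t\xi(dt)<\infty$. If $Z$ groups $T$ into $m$ consecutive intervals of positive probability, then $K$ is $(2,4)$-resolving.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:standard} in Appendix~\ref{app:standard}. Part (c) includes the ordered probit model and top-coded Poisson counts. The analyst need not know which of these models holds, or any of its parameters. An unknown continuous, strictly monotone link can be absorbed into $U$, with $\Lambda_f$ then measured on the new scale. The second proxy only has to satisfy Assumption~\ref{a:ord}.

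Ordinary adjustment for $(Z,W)$ has no such guarantee. If both proxies have scores $\varepsilon z$ and $\varepsilon\to0$, then the odds ratio in every cell $(z,w)$ retains the full confounding bias, however large $m$ is. The bound \eqref{eq:bound} does not change with $\varepsilon$.

Now let $Z$ and $W$ be discrete with infinite support, or continuous. In the continuous case, $K$, $L$ and $P_{ay}$ denote densities, and we take $K$, $L$, $\alpha_i$ and $\gamma_i$ to be continuous. Fix distinct support points $z_1,z_2,\dots$ and $w_1,w_2,\dots$. Let $\beta_m$ be the value of $\bdet$ for the subtables $[P_{ay}(z_i,w_j)]_{i,j\leq m}$.

\begin{corollary}[Exact identification]\label{cor:ident}
Suppose that Assumption~\ref{a:add} holds with $\beta(u)=\beta_0$. Suppose that, for every $m$, Assumption~\ref{a:ord} holds for the kernels restricted to the first $m$ points, and one of them is $(k,\kappa)$-resolving with $k$ and $\kappa$ free of $m$. Then $\beta_0$ is identified:
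\begin{enumerate}[(a)]
\item If the subtables are nonsingular for every $m$, then $\beta_0=\lim_{m\to\infty}\beta_m$.
\item Otherwise there is a largest order $m_0$ at which they are nonsingular, and $\beta_0=\beta_{m_0}$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:main}. Here $f$ and $g$ need only be continuous. The corollary covers Gaussian proxies of a bounded confounder, like those in Example~2 of \citet{li2022a}, with arbitrary continuous direct effects added. It still applies if the proxies are recorded on unknown smooth monotone scales. The chosen points may all lie in a short interval.

\subsection{Optimality}\label{sec:lower}

\begin{theorem}[The order $1/m$ cannot be improved]\label{thm:lower}
Let $m\geq2$ and $\Lambda_f,\Lambda_g\in\{1,\dots,m\}$. Let $\mathcal M$ be the set of laws satisfying Assumptions~\ref{a:causal}--\ref{a:ord} with constant effect $\beta_0$, nonsingular tables, $K$ as in Theorem~\ref{thm:standard}(a), and $f$ and $g$ Lipschitz with constants $\Lambda_f$ and $\Lambda_g$. Then
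\[
\frac{\Lambda_f\Lambda_g}{144\,m}\;\leq\;\inf_{\phi}\sup_{\mathcal M}|\phi-\beta_0|\;\leq\;\sup_{\mathcal M}|\bdet-\beta_0|\;\leq\;\frac{\Lambda_f\Lambda_g}{m},
\]
where $\phi$ ranges over all functionals of the observed data law.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, constructs two laws with the same observed distribution. One has valid controls, confounding and no vaccine effect. The other has invalid controls, no confounding and a nonzero effect.

Boundedness of $U$ cannot simply be omitted, even with continuous Gaussian proxies. Consider the density on $u,z,w\in\mathbb R$ proportional to
\[
\exp\{(a+y+z+w)u-u^2/2-2z^2-2w^2\}.
\]
It has $\beta_0=0$. Its observed margin is proportional to $\exp\{(a+y+z+w)^2/2-2z^2-2w^2\}$. Expanding the square shows that this margin also has the form \eqref{eq:rep} with the same $K$, $L$ and $\mu$, linear direct effects, $f=g=0$ and $\beta_0=1$.

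\subsection{Estimation and inference}\label{sec:est}

Given $n$ independent study subjects, form the $m\times m$ count tables $N_{ay}$ and compute
\begin{align*}
\widehat\beta_m&=\frac1m\sum_{a,y}(-1)^{a+y}\log|\det N_{ay}|,\\
\widehat\sigma^2&=\frac1{m^2}\sum_{a,y}\sum_{z,w}N_{ay}(z,w)\,\{N_{ay}^{-1}(w,z)\}^2,
\end{align*}
where $N_{ay}^{-1}$ is the matrix inverse. No bridge function or latent variable model is fitted. For $m=1$, these are the sample log odds ratio and the variance formula of \citet{woolf1955}.

\begin{theorem}[Inference]\label{thm:inf}
\leavevmode
\begin{enumerate}[(a)]
\item For fixed $m$ and nonsingular population tables, $(\widehat\beta_m-\bdet)/\widehat\sigma$ converges in distribution to $N(0,1)$. Under the conditions of Theorem~\ref{thm:main}(b), let $B$ be at least the right side of \eqref{eq:bound}. Then $\widehat\beta_m\pm(1.96\,\widehat\sigma+B)$ covers $\int\beta\,d\nu$ with asymptotic probability at least $0.95$.
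\item In the discrete case of Corollary~\ref{cor:ident}, let $\widehat m$ be the largest order at which all singular values of the four subtables $N_{ay}/n$ are at least $n^{-1/4}$. Then $\widehat m$ exists with probability tending to one, and $\widehat\beta_{\widehat m}\to\beta_0$ in probability.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:inf}. Part (a) requires the analyst to bound the strength of confounding, as in a sensitivity analysis, but needs no bound on the direct effects. Part (b) requires neither.

\subsection{Accounting for several unmeasured confounders}\label{sec:multi}

\citet{li2022a} name healthcare seeking, occupation and previous infection as components of $U$. A vector confounder has no natural ordering, but a similar bound holds if both proxies have polynomial structure.

Let $U\in[0,1]^d$, $Z=(Z_1,\dots,Z_d)$ and $W=(W_1,\dots,W_d)$. Let $Z_l$ and $W_l$ have $m_l$ levels, so that $m=\prod_lm_l$. Let $\mathcal V$ be the space of polynomials of degree less than $m_l$ in each $u_l$.

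\begin{assumption}[Polynomial proxies]\label{a:poly}
The span of the functions $K(z,\cdot)$ is $\mathcal V$ multiplied by a positive continuous function. The same is true of the functions $L(w,\cdot)$.
\end{assumption}

This holds if the components are conditionally independent, and $Z_l$ and $W_l$ are binomial or truncated Poisson with positive parameters that are nonconstant affine functions of $U_l$. The joint law of $U$ is arbitrary.

\begin{theorem}\label{thm:multi}
Suppose that Assumptions~\ref{a:add} and~\ref{a:poly} hold, the tables are nonsingular, and $f$ and $g$ have Euclidean Lipschitz constants $\Lambda_f$ and $\Lambda_g$. Let $J$ be the set of indices $l$ for which $U_l$ takes more than $m_l$ values. Then, for a probability measure $\nu\ll\mu$,
\[
\Big|\bdet-\int\beta\,d\nu\Big|\leq\frac{\Lambda_f\Lambda_g}{4}\sum_{l\in J}\frac1{m_l}.
\]
\end{theorem}

A binary component measured by binary proxies therefore adds no term to the sum. The proof, in Appendix~\ref{app:multi}, uses a standard variance calculation for orthogonal polynomial ensembles; see \citet{bardenet2020}.

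\section{Numerical Illustration}\label{sec:num}

The following population example can be solved exactly. Let $r=9^u/3$ and $f=g=\log r$, so that the odds of vaccination and of infection each vary ninefold with $U$. Let $K(z,u)\propto r^z$ and $L(w,u)\propto r^w$ for $z,w\in\{0,\dots,m-1\}$. After absorbing the normalizing factors of $K$ and $L$, let $\mu$ be proportional to $r^{-1}$ times the arcsine law of $r$ on $[1/3,3]$. Let $\exp(\beta_0)=1/2$, so that VE is $50\%$.

Appendix~\ref{app:num} shows that, for any direct effects,
\begin{equation}\label{eq:example}
\bdet-\beta_0=\frac1m\log\frac{4(1+4^{-m})}{3}.
\end{equation}
The resulting values are below. The column $m=1$ is the ordinary odds ratio in the cell $z=w=0$.
\begin{center}
\begin{tabular}{l|cccccc}
\hline
$m$&1&2&3&4&6&10\\
\hline
$1-\exp(\bdet)$&16.7\%&40.5\%&44.7\%&46.2\%&47.5\%&48.5\%\\
\hline
\end{tabular}
\end{center}

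For comparison, take $m=2$ and $\gamma_1(z)=z\log\lambda$, with the other direct effects zero. The saturated bridge estimator of \citet{li2022a} converges to a VE of $49.9\%$ when the NCE is valid ($\lambda=1$). It converges to $38.3\%$ when $\lambda=0.8$, and to $2.5\%$ when $\lambda=0.5$. The determinant odds ratio gives $40.5\%$ in all three cases. The bridge estimator is thus more accurate here when its exclusion restrictions hold, but it is sensitive to their failure.

\section{Discussion}\label{sec:disc}

In an additive logistic model with a bounded scalar confounder, two conditionally independent, ordered proxies need not be valid negative controls. If one of them is resolving and the confounder's effects are Lipschitz, their direct effects cancel exactly and confounding is reduced at the optimal order $1/m$.

Our model does not contain that of \citet{li2022a}. They allow $U$ to modify the $A$--$Z$ and $Y$--$W$ associations, and they do not need $U$ to be bounded or the proxies to be ordered. We allow both exclusion restrictions to fail and need no bridge function. Because the two methods rest on different assumptions, each can serve as a check on the other.

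Two further limitations matter in practice. First, when the effect varies with $U$, the weights $\nu$ depend on the whole latent law and generally differ from the population distribution of $U$. Second, our optimality result concerns bias and not sampling error. Tables become ill conditioned as $m$ grows or the proxies weaken, so large samples are needed even for moderate $m$. We have not determined the best rate of estimation. It also remains open whether Theorem~\ref{thm:multi} extends beyond polynomial proxies.

\appendix

\section{Inequalities for determinants}\label{app:det}

Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. The set $\C_m(I)$ is closed under both. A nonnegative function $p$ is \emph{MTP$_2$} if
\[
p(\mathbf u)p(\mathbf u')\leq p(\mathbf u\wedge\mathbf u')p(\mathbf u\vee\mathbf u').
\]
Extending such a function from $\C_m(I)$ by zero preserves this property. Write $p'\preceq p$ if every bounded nondecreasing function has no larger mean under $p'$ than under $p$. We use the following facts \citep{holley1974,karlin1980}.
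\begin{enumerate}[(F1)]
\item Products of MTP$_2$ functions are MTP$_2$. So are their integrals over some of the coordinates with respect to a product measure.
\item If probability densities $p'$ and $p$ with respect to a product measure satisfy $p'(\mathbf u)p(\mathbf u')\leq p'(\mathbf u\wedge\mathbf u')p(\mathbf u\vee\mathbf u')$ for all $\mathbf u,\mathbf u'$, then $p'\preceq p$.
\item In particular, $p'\preceq p$ if they have the same support, $p'$ is MTP$_2$, and $p/p'$ is nondecreasing.
\end{enumerate}

Let $\D(\mathbf t;\mathbf u)=\det[e^{t_iu_j}]$, which is positive for strictly increasing $\mathbf t$ and $\mathbf u$ \citep{karlin1968}. Inequalities of the following kind are known \citep{skandera2004,khare2021}. We include a proof.

\begin{lemma}\label{lem:det}
Let $I$ be totally ordered, and suppose that $F(\mathbf u)=\det[K(z,u_j)]$ is positive on $\C_m(I)$.
\begin{enumerate}[(a)]
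\item $F$ is MTP$_2$.
\item For $\mathbf x,\mathbf x'\in\C_k(I)$, the ratio $F(\mathbf x,\mathbf v)/F(\mathbf v,\mathbf x')$ is nondecreasing in $\mathbf v$ on $\mathbf x<\mathbf v<\mathbf x'$.
\item $\D$ is MTP$_2$ jointly in $(\mathbf t,\mathbf u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a set $R$ of $m-2$ points, and write $[ab]$ for $F$ at the sorted tuple $R\cup\{a,b\}$. For $a<b<c<d$ outside $R$, the three-term Pl\"ucker relation is
\begin{equation}\label{eq:pl}
[ac][bd]=[ab][cd]+[ad][bc].
\end{equation}

(a) Any two tuples involve finitely many points, so we may take $I$ finite. Then $\C_m(I)$ is a finite distributive lattice. For a positive function on such a lattice, it suffices to check pairs that each lie one step above their minimum. Such a pair has the form $R\cup\{a,d\}$ and $R\cup\{b,c\}$ with $a<b<c<d$. Its minimum is $R\cup\{a,c\}$ and its maximum is $R\cup\{b,d\}$. The required inequality $[ad][bc]\leq[ac][bd]$ follows from \eqref{eq:pl}.

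(b) Replace the entries of $\mathbf x'$ by those of $\mathbf x$ one at a time. This writes the ratio as a product of $k$ factors. As a function of a single entry $v$ of $\mathbf v$, each factor has the form $[av]/[vd]$ with $a<v<d$. For $b<c$, relation \eqref{eq:pl} gives $[ab]/[bd]\leq[ac]/[cd]$.

(c) Use the reduction in (a) on the product lattice. Pairs that differ only in $\mathbf t$, or only in $\mathbf u$, are covered by (a). Otherwise, $\mathbf t'$ raises one entry of $\mathbf t$ and $\mathbf u'$ raises one entry of $\mathbf u$. The Desnanot--Jacobi identity gives
\[
\D(\mathbf t;\mathbf u)\D(\mathbf t';\mathbf u')-\D(\mathbf t;\mathbf u')\D(\mathbf t';\mathbf u)
=\D(\mathbf t\cup\mathbf t';\mathbf u\cup\mathbf u')\,\D(\mathbf t\cap\mathbf t';\mathbf u\cap\mathbf u')>0,
\]
where the empty determinant is $1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:ident}}\label{app:main}

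Since $\C_m$ is connected, the determinants defining $F$ and $G$ have constant sign. Lemma~\ref{lem:det} therefore applies to both. By the Cauchy--Binet formula for integrals,
\begin{equation}\label{eq:cb}
|\det M(h)|=\int_{\C_m}F(\mathbf u)G(\mathbf u)\prod_{j=1}^me^{h(u_j)}\mu(du_j).
\end{equation}
For bounded $h$, this is positive exactly when $\mu$ has at least $m$ support points. With \eqref{eq:rep}, this proves the first assertion of the theorem.

Let $Q_h$ be the probability law on $\C_m$ obtained by normalizing the integrand in \eqref{eq:cb}, and let $E_h$ denote its expectation. For bounded $\varphi$,
\[
\frac{d}{ds}\psi(h+s\varphi)=E_{h+s\varphi}\sum_j\varphi(u_j).
\]
Define the probability measure $\nu\ll\mu$ by
\[
\nu(\cdot)=\frac1m\sum_{j=1}^m\int_0^1Q_{f+g+s\beta}(u_j\in\cdot)\,ds.
\]
Then $\psi(f+g+\beta)-\psi(f+g)=m\int\beta\,d\nu$. By \eqref{eq:psi},
\begin{equation}\label{eq:b}
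\begin{split}
mb&=\psi(f+g)-\psi(f)-\psi(g)+\psi(0)\\
&=\int_0^1\Big\{E_{f+sg}\sum_jg(u_j)-E_{sg}\sum_jg(u_j)\Big\}\,ds.
\end{split}
\end{equation}
The first line involves only the continuous functions $K$, $L$, $f$ and $g$. It is therefore continuous under weak convergence to $\mu$. So it suffices to prove (a) and (b) when $\mu$ has finite support $I\subset(0,1)$ with $|I|\geq m$. Densities below are with respect to products of $\mu$.

\medskip\noindent\emph{Part (a).} The density of $Q_{sg}$ is MTP$_2$ by Lemma~\ref{lem:det}(a). If $f$ is nondecreasing, (F3) gives $Q_{sg}\preceq Q_{f+sg}$. If $f$ is nonincreasing, the order is reversed. The signs now follow from \eqref{eq:b}.

\medskip\noindent\emph{Part (b).} By symmetry, assume that $K$ is the resolving kernel. Let $N_x$ count the entries of a tuple that exceed $x$.

\begin{lemma}[Rigidity]\label{lem:rigid}
If $h'-h$ is $\kappa$-Lipschitz, then $|E_{h'}N_x-E_hN_x|\leq k$ for every $x$.
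\end{lemma}

\begin{proof}
We may assume $k<m$. Let $H=FG$, which is MTP$_2$. Choose $\mathbf x,\mathbf x'\in\C_k$ lying below and above all of $I$, respectively. On $\C_{m-k}(I)$, define the densities
\[
p(\mathbf v)\propto H(\mathbf x,\mathbf v)\,e^{\sum_jh(v_j)},\qquad
p'(\mathbf v)\propto H(\mathbf v,\mathbf x')\,e^{\sum_jh'(v_j)}.
\]
We make three comparisons.

First, under $Q_h$, condition on the lowest $k$ entries being $\mathbf y$. The remaining entries have density proportional to $H(\mathbf y,\mathbf v)e^{\sum_jh(v_j)}$. Since $\mathbf x<\mathbf y$,
\[
H(\mathbf x,\mathbf v)H(\mathbf y,\mathbf v')\leq H(\mathbf x,\mathbf v\wedge\mathbf v')H(\mathbf y,\mathbf v\vee\mathbf v').
\]
By (F2), this conditional law dominates $p$. Averaging over $\mathbf y$ gives $E_pN_x\leq E_hN_x$.

Second, under $Q_{h'}$, condition on the highest $k$ entries, which lie below $\mathbf x'$. By the same argument, $p'$ dominates the conditional law of the remaining entries. The highest $k$ entries contribute at most $k$ to $N_x$. Hence $E_{h'}N_x\leq k+E_{p'}N_x$.

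Third, up to a constant,
\[
\frac{p(\mathbf v)}{p'(\mathbf v)}=
\left\{\frac{F(\mathbf x,\mathbf v)}{F(\mathbf v,\mathbf x')}e^{-\kappa\sum_jv_j}\right\}
\cdot\frac{G(\mathbf x,\mathbf v)}{G(\mathbf v,\mathbf x')}
\cdot\exp\sum_j\{\kappa v_j-(h'-h)(v_j)\}.
\]
The three factors are nondecreasing by Definition~\ref{def:res}, Lemma~\ref{lem:det}(b) and the Lipschitz condition, respectively. Since $p'$ is MTP$_2$, (F3) gives $E_{p'}N_x\leq E_pN_x$.

Together, these give $E_{h'}N_x\leq k+E_hN_x$. Interchanging $h$ and $h'$ completes the proof.
\end{proof}

Let $x_1<x_2<\cdots$ be the points of $I$. Summation by parts gives
\[
\sum_jg(u_j)=mg(x_1)+\sum_i\{g(x_{i+1})-g(x_i)\}N_{x_i}.
\]
By Lemma~\ref{lem:rigid}, adding a $\kappa$-Lipschitz function to $h$ changes $E_h\sum_jg(u_j)$ by at most $kV(g)$. If $\Lambda_f=0$, then $f$ is constant and $b=0$. Otherwise, pass from $sg$ to $f+sg$ in $\lceil\Lambda_f/\kappa\rceil$ equal steps, each of which is $\kappa$-Lipschitz. The integrand in \eqref{eq:b} is then at most $k\lceil\Lambda_f/\kappa\rceil V(g)$ in absolute value, which proves \eqref{eq:bound}. The first line of \eqref{eq:b} is symmetric in $f$ and $g$. \qed

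\medskip\noindent\emph{Proof of Corollary~\ref{cor:ident}.} Subtables also have the form \eqref{eq:rep}, and we never used that $K$ or $L$ sums to one. If $\mu$ has $m_0<\infty$ support points, then $m_0$ is the largest nonsingular order, and Proposition~\ref{prop:finite} applies.

Otherwise, all orders are nonsingular. Approximate $f$ and $g$ uniformly within $\varepsilon$ by Lipschitz functions. By \eqref{eq:cb}, $|\psi(h)-\psi(h')|\leq m\|h-h'\|_\infty$. So the first line of \eqref{eq:b} changes by at most $4m\varepsilon$. Applying \eqref{eq:bound} to the approximations gives $\limsup_m|\beta_m-\beta_0|\leq4\varepsilon$, and $\varepsilon$ is arbitrary. \qed

\section{Proof of Theorem~\ref{thm:standard}}\label{app:standard}

Multiplying $K(\cdot,u)$ by a fixed invertible matrix, or by a positive function of $u$, preserves positivity of $F$. It changes the ratio in Definition~\ref{def:res} only by a factor free of $\mathbf v$. We may therefore ignore such factors.

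\medskip\noindent\emph{Part (a).} Sort the scores, so that $F=\D(\mathbf t;\cdot)$. Consider the tuple made of $\mathbf v\in\C_{m-1}$ and one more point $x$. Divide row $i$ by $e^{t_ix}$, and subtract from each row the preceding one. The column for $x$ becomes $(1,0,\dots,0)^T$. Below the first row, the other columns have entries
\[
e^{t_{i+1}(v_j-x)}-e^{t_i(v_j-x)}=(v_j-x)\int_{t_i}^{t_{i+1}}e^{s(v_j-x)}\,ds.
\]
By multilinearity, $F$ at this tuple equals $e^{x\sum_it_i}\prod_j|v_j-x|\cdot\Phi(\mathbf v,-x)$, where
\[
\Phi(\mathbf v,\tau)=\int_{\prod_i(t_i,t_{i+1})}\D(\mathbf s;\mathbf v)\,e^{\tau\sum_is_i}\,d\mathbf s.
\]
By Lemma~\ref{lem:det}(c) and (F1), $\Phi$ is MTP$_2$ in $(\mathbf v,\tau)$. For $x<\mathbf v<x'$,
\[
\frac{F(x,\mathbf v)}{F(\mathbf v,x')}\propto\prod_j\frac{v_j-x}{x'-v_j}\cdot\frac{\Phi(\mathbf v,-x)}{\Phi(\mathbf v,-x')}.
\]
The last factor is nondecreasing in $\mathbf v$ because $-x>-x'$. The logarithmic derivative of the product with respect to $v_j$ is
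\[
\frac1{v_j-x}+\frac1{x'-v_j}\geq\frac4{x'-x}\geq4.
\]

\noindent\emph{Part (b).} Number the levels $1,\dots,m$, and put $r=e^{\theta u}$, where $\theta\neq0$ is the slope. The adjacent-category model is a case of (a).

In the cumulative model, $P(Z\leq z\mid u)=1/(1+c_zr)$ for $z<m$, with distinct $c_z>0$. By partial fractions, the functions $K(z,u)\prod_{i<m}(1+c_ir)$ form a basis of the polynomials in $r$ of degree less than $m$.

In the continuation-ratio model, $P(Z=z\mid Z\geq z,u)=1/(1+c_zr)$. The same products are again polynomials of degree less than $m$. They form a basis because the $z$th vanishes to order exactly $z-1$ at $r=0$.

Both models thus reduce to (a) with scores $0,\theta,\dots,(m-1)\theta$.

\medskip\noindent\emph{Part (c).} Let $B_1<\dots<B_m$ be the intervals, and take $K(z,u)=\int_{B_z}e^{tu}\xi(dt)$. This is continuous by dominated convergence. For a set $R$ of rows, the corresponding minor is
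\begin{equation}\label{eq:minor}
F_R(\mathbf u)=\int_{\prod_{z\in R}B_z}\D(\mathbf t;\mathbf u)\prod_{z\in R}\xi(dt_z)>0.
\end{equation}
The resolving condition is vacuous for $m=2$, so let $m\geq3$. Let $\mathbf c=(c_1,\dots,c_{m-1})$ be the cut points. We may take them to be distinct. Otherwise, translate the mass in $B_z$ by $\varepsilon z$ and let $\varepsilon\downarrow0$, which preserves monotonicity in the limit.

For positive functions of $\mathbf v$, write $p\succeq_{\rm lr}q$ if $p/q$ is nondecreasing. We claim that, for $x_1<x_2<\mathbf v<x_1'<x_2'$,
\begin{align*}
F(x_1,x_2,\mathbf v)&\;\succeq_{\rm lr}\;F_{\{2,\dots,m\}}(x_2,\mathbf v)\;\succeq_{\rm lr}\;\D(\mathbf c;(x_2,\mathbf v)),\\
\D(\mathbf c;(\mathbf v,x_1'))&\;\succeq_{\rm lr}\;F_{\{1,\dots,m-1\}}(\mathbf v,x_1')\;\succeq_{\rm lr}\;F(\mathbf v,x_1',x_2').
\end{align*}

For the two comparisons involving $F$, adjoin points $-\infty$ and $+\infty$ to $[0,1]$. Assign them the first and last unit vectors as their columns of $K$. By \eqref{eq:minor}, all maximal minors on this enlarged ordered set are positive. Moreover, $F(-\infty,\cdot)=F_{\{2,\dots,m\}}$ and $F(\cdot,+\infty)=F_{\{1,\dots,m-1\}}$. Both comparisons now follow from Lemma~\ref{lem:det}(a).

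For the two comparisons involving $\D$, every $\mathbf t\in B_2\times\dots\times B_m$ is coordinatewise at least $\mathbf c$. By Lemma~\ref{lem:det}(c), $\D(\mathbf t;\cdot)/\D(\mathbf c;\cdot)$ is then nondecreasing. Likewise, it is nonincreasing for $\mathbf t\in B_1\times\dots\times B_{m-1}$. Integrating as in \eqref{eq:minor} proves the claim.

Finally, part (a) with scores $\mathbf c$ gives
\[
\D(\mathbf c;(x_2,\mathbf v))\;\succeq_{\rm lr}\;e^{4\sum_jv_j}\,\D(\mathbf c;(\mathbf v,x_1')).
\]
Chaining the five comparisons shows that $K$ is $(2,4)$-resolving. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The upper bound follows from Theorems~\ref{thm:main} and~\ref{thm:standard}(a), since $\lceil\Lambda_f/4\rceil\leq\Lambda_f$ and $V(g)\leq\Lambda_g$.

For the lower bound, let $N=2m$, $\tau^2=1/(36N)$ and $q=e^{\tau^2}$. The lognormal law with moments $q^{j^2/2}$ has the Stieltjes--Wigert polynomials as its orthogonal polynomials \citep[Ch.~VI]{chihara1978}. Its Jacobi matrix has diagonal entries $b_j$ for $j\geq0$ and off-diagonal entries $a_j$ for $j\geq1$, where
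\[
b_j=q^{2j+1/2}+q^{j-1/2}(q^j-1),\qquad a_j^2=q^{3j-2}(q^j-1).
\]
The $N$-point Gauss quadrature has positive weights and reproduces the moments of order at most $2N-1$. Its nodes are the eigenvalues of the leading $N\times N$ block of this matrix.

For $j<N$, the identity $q^N=e^{1/36}$ gives $1\leq b_j\leq1.09$ and $a_j\leq0.18$. By Gershgorin's theorem, the nodes lie in $[0.64,1.45]$. Since $1.45/0.64<e$, their logarithms can be translated into $[0,1]$. We obtain a measure $\mu_0$ on $[0,1]$ with $2m$ atoms and a constant $c$ such that
\begin{equation}\label{eq:mom}
\int e^{ju}\mu_0(du)=\exp(cj+\tau^2j^2/2),\qquad j=0,\dots,4m-1.
\end{equation}

Let $z,w\in\{0,\dots,m-1\}$. The first law is proportional to
\[
\exp\{(\Lambda_fa+\Lambda_gy+z+w)u\}\,\mu_0(du).
\]
It has $\beta_0=0$, $f(u)=\Lambda_fu$, $g(u)=\Lambda_gu$, exponential family proxies and no direct effects. The coefficient of $u$ is an integer between $0$ and $4m-2$. By \eqref{eq:mom}, the observed law is therefore proportional to
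\[
\exp\big[\tau^2\Lambda_f\Lambda_g\,ay+a\{c_1+\tau^2\Lambda_f(z+w)\}+y\{c_2+\tau^2\Lambda_g(z+w)\}\big]\int e^{(z+w)u}\mu_0(du),
\]
for constants $c_1$ and $c_2$. Removing the integral sign defines a second law with the same observed margin. It has the same kernels, $f=g=0$, linear direct effects, and $\beta_0=\tau^2\Lambda_f\Lambda_g=\Lambda_f\Lambda_g/(72m)$.

In both cases, set $S=1$ and draw the potential outcomes independently of $A$ given $(U,Z,W)$. Both laws then belong to $\mathcal M$. Every functional errs by at least half the difference in $\beta_0$ under one of them. \qed

\section{Proof of Theorem~\ref{thm:inf}}\label{app:inf}

(a) The derivative of $\bdet$ with respect to $P_{ay}(z,w)$ is $(-1)^{a+y}P_{ay}^{-1}(w,z)/m$. Its mean under the observed law is $\sum_{a,y}(-1)^{a+y}=0$. Its second moment is positive and is the probability limit of $n\widehat\sigma^2$. The delta method gives the normal limit, and coverage follows from $|b|\leq B$.

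(b) Let $\epsilon_n$ be the Euclidean distance between the empirical and true probability arrays of $(A,Y,Z,W)$. Then $E\epsilon_n^2\leq1/n$. By Weyl's inequality, corresponding empirical and true singular values differ by at most $\epsilon_n$, for all subtables simultaneously.

On the event $n^{1/4}\epsilon_n<1$, any order $m$ that passes the threshold therefore has nonsingular true subtables and satisfies
\[
|\widehat\beta_m-\beta_m|\leq-4\log(1-n^{1/4}\epsilon_n)=O_p(n^{-1/4}).
\]
Each fixed nonsingular order passes with probability tending to one. Hence $\widehat m\to\infty$ in probability in case (a) of Corollary~\ref{cor:ident}, and $P(\widehat m=m_0)\to1$ in case (b). The corollary completes the proof. \qed

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

Absorb the positive functions of Assumption~\ref{a:poly} into $\mu$. Up to a constant, $\psi(h)$ is then the log determinant of the Gram matrix of $\mathcal V$ in $L^2(\mu_h)$, where $\mu_h=e^h\mu$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$ in this space, with kernel $\Pi(u,u')$.

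The derivative of $\psi$ at $h$ in direction $\varphi$ is $\int\varphi(u)\Pi(u,u)\mu_h(du)$. The measure $\Pi(u,u)\mu_h(du)$ is nonnegative and has mass $m$. Integrating from $f+g$ to $f+g+\beta$ defines $\nu$ as in Appendix~\ref{app:main}.

The mixed second derivative of $\psi$ at $h$ in directions $f$ and $g$ is
\[
\operatorname{tr}(\Pi fg)-\operatorname{tr}(\Pi f\Pi g)
=\frac12\iint\{f(u)-f(u')\}\{g(u)-g(u')\}\Pi(u,u')^2\,d\mu_h\,d\mu_h,
\]
where functions act as multiplication operators. By the Lipschitz conditions, its absolute value is at most
\[
\Lambda_f\Lambda_g\sum_l\frac12\iint(u_l-u_l')^2\,\Pi(u,u')^2\,d\mu_h\,d\mu_h
=\Lambda_f\Lambda_g\sum_l\big\|(\mathrm{Id}-\Pi)(u_l-\tfrac12)\Pi\big\|_{\rm HS}^2.
\]
The $l$th operator has norm at most $1/2$. It annihilates the elements of $\mathcal V$ of degree less than $m_l-1$ in $u_l$, so its rank is at most $m/m_l$. For $l\notin J$ it is zero, because $u_l^{m_l}$ then agrees almost everywhere with a polynomial in $u_l$ of lower degree.

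The mixed derivative is thus at most $m\Lambda_f\Lambda_g\sum_{l\in J}1/(4m_l)$ in absolute value. Its integral over $h=sf+tg$, for $(s,t)\in[0,1]^2$, equals $\psi(f+g)-\psi(f)-\psi(g)+\psi(0)$. Dividing by $m$ proves the theorem. \qed

\section{Calculations for Section~\ref{sec:num}}\label{app:num}

Write $r=\frac43(\frac54-x)$. Then $r\mu$ is proportional to the arcsine law $\rho$ of $x$ on $[-1,1]$. Its monic orthogonal polynomials are $p_0=1$ and $p_j=2^{1-j}T_j$, where $T_j$ is the Chebyshev polynomial. By \eqref{eq:cb}, \eqref{eq:b} and the classical Heine formulas,
\[
e^{mb}=E_f\prod_j(\tfrac54-x_j)\cdot E_f\prod_j(\tfrac54-x_j)^{-1}
=p_m(\tfrac54)\cdot\frac{\int p_{m-1}(x)(\frac54-x)^{-1}\,d\rho}{\int p_{m-1}^2\,d\rho}.
\]
We have $T_j(5/4)=(2^j+2^{-j})/2$ and $\int T_j(x)(\frac54-x)^{-1}d\rho=\frac43\,2^{-j}$. The two factors are therefore $1+4^{-m}$ and $4/3$, which proves \eqref{eq:example}.

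For $m=2$, the moments $\int r^jd\mu$ for $j=0,\dots,4$ are proportional to $1$, $1$, $5/3$, $11/3$ and $245/27$. The bridge equations of \citet{li2022a} are $\sum_zq(a,z)P_{a0}(z,w)=\sum_{a',z}P_{a'0}(z,w)$. Their solution is $q(0,\cdot)=(-1/3,5)$ and $q(1,\cdot)=(17/4,1/4)$. The limiting odds ratio of the bridge estimator is
\[
\frac{\sum_{z,w}q(1,z)P_{11}(z,w)}{\sum_{z,w}q(0,z)P_{01}(z,w)}=\frac{306+43\lambda}{720\lambda-24}.
\]

\end{document}
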